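# Iterative Linearized Control: The Automatic-Differentiation Complexity of a Gauss-Newton Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many calls to an automatic-differentiation oracle a regularized Gauss-Newton step requires in nonlinear control with convex running costs and control constraints. The answer is the *Hankel index*: the smallest $r$ such that, at every time, the linearized map from past controls to future outputs has at most $r$ singular values larger than $r$. The horizon and the state dimension enter the upper bound only through logarithms, and no stability is assumed. For contractive dynamics with $d$ states, $p$ controls and condition number $\kappa$, the optimal number of calls is $\min\{d,(p\kappa)^{1/3},\kappa^{1/2}\}$ up to logarithmic factors. The main tool is an algorithm that learns a reduced model of a time-varying system with a guarantee in operator norm.

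## Introduction

Iterative linearization algorithms such as ILQR solve one linear control problem per iteration. If the Jacobians of the dynamics are available and small, a Riccati recursion does this. For a large simulator, one often has only its tangent and adjoint codes.

Roulet et al. (2019) proposed to measure complexity by the number of calls to such an automatic-differentiation oracle. They gave two bounds for one step, both for a cost on the final state. A fast gradient method needs about $\sqrt\kappa$ calls (their Prop. 3.5), and a dual method for quadratic costs needs $2d+1$ calls (their Prop. 3.6). With running costs over a horizon $\tau$, the dual has dimension $\tau d$. With unstable dynamics, $\kappa$ can be exponential in $\tau$. The cost of a step in this oracle model was thus left undetermined.

We show that it is governed by the number of directions through which the past strongly influences the future. This number, the Hankel index $r$, is at most $\min\{d,\lceil\sqrt\kappa\rceil\}$ and can be far smaller than both terms. We prove that $\tilde O(r)$ calls suffice, without knowledge of $r$. We also prove that $\Omega(r)$ calls are necessary in the worst case, for every prescribed bound on the Hankel singular values.

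Three consequences follow. With few actuators, the square root of the condition number becomes a cube root, and this is optimal. An unstable direction adds at most one to the index, however fast it grows. A linear diffusion with a fixed number of actuators needs polylogarithmically many calls. Separately, we extend the total complexity bound of Roulet et al. (2019) to running costs and remove the factor $d$ from its leading term.

All results count oracle calls in exact arithmetic. The powers of the logarithms are not optimized, and we make no claim about rounding errors.

**Related work.** Newton-type steps can be computed by elimination when the stage derivatives are given (Dunn & Bertsekas, 1989; Srinivasan & Todorov, 2021). Roulet et al. (2022) bound the number of such steps needed for global convergence. Pfrommer et al. (2023) estimate local linear models from roll-outs, at a cost polynomial in the dimensions and the horizon.

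For a general matrix, Krylov methods and low-rank preconditioners trade the number of outlying singular values against the size of the others (Axelsson & Lindskog, 1986; Frangella et al., 2023). With running costs, the number of outliers typically grows linearly with the horizon. We obtain the same trade-off using only the singular values across one cut in time. These are the Hankel singular values of time-varying systems theory (Dewilde & van der Veen, 1998).

The closest algorithms recover hierarchical matrices from matrix-vector products. They originate in the peeling method of Lin et al. (2011) and have been applied to Hessians (Ambartsumyan et al., 2020). For exactly low-rank blocks, a number of products proportional to the rank suffices (Levitt & Martinsson, 2024; Halikias & Townsend, 2024). Here this corresponds to $O(d+p)$ calls, and our Proposition 2.1 is an elementary refinement. For approximately low-rank blocks, Chen et al. (2025) and Amsel et al. (2025) give guarantees in Frobenius norm. Converting these to operator norm can lose a factor polynomial in $\tau$ and $d$. To our knowledge, the operator-norm guarantee of Theorem 3.1 is new.

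Our lower bound follows Braverman et al. (2020) in using the small singular values of a Gaussian matrix. We give a direct proof that allows products on both sides and holds at constant accuracy.

Notations and the standard inequalities we use are collected in Appendix A.

## 1 Discrete time control

**Costs and penalties.** Given $x_0\in\mathbb R^d$ and differentiable dynamics $x_{t+1}=\phi_t(x_t,u_t)$ with $u_t\in\mathbb R^p$, let $\tilde x(\bar u)=(x_1;\dots;x_\tau)$ be the trajectory of the command $\bar u=(u_0;\dots;u_{\tau-1})$. The objective is

$$f(\bar u)=\sum_{t=1}^{\tau}h_t(C_tx_t)+\sum_{t=0}^{\tau-1}g_t(u_t).$$

Each $h_t$ is convex with a $1$-Lipschitz gradient, and $C_t\in\mathbb R^{d\times d}$. An $L$-smooth cost has this form with $C_t=\sqrt L\,I$. Each $g_t$ is closed and convex, so it may encode constraints.

**Regularized Gauss-Newton step.** Fix $\bar u$ with $f(\bar u)<\infty$ and a step-size $\gamma>0$. Let $A_t$ and $B_t$ be the Jacobians of $\phi_t$ in the state and the control along the trajectory. The step moves to $\bar u+\sqrt\gamma\,v^*$, where $v^*$ minimizes

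$$F(v)=h(Jv)+g(v)+\tfrac12\|v\|^2. \tag{1}$$

Here $h(y)=\sum_th_t(C_tx_t+y_t)$ and $g(v)=\sum_tg_t(u_t+\sqrt\gamma\,v_t)$. The matrix $J$ is block lower triangular, with blocks

$$J_{t,s}=\sqrt\gamma\,C_tA_{t-1}\cdots A_sB_{s-1},\qquad 1\le s\le t\le\tau .$$

Write $F^*=F(v^*)$. We call $v$ an *$\varepsilon$-step* if $F(v)-F^*\le\varepsilon\,(F(0)-F^*)$.

**Automatic-differentiation oracle.** An algorithm knows the costs, the step-size and the current trajectory, but not the dynamics. One *call* returns either $\nabla\tilde x(\bar u)z$ or $\nabla\tilde x(\bar u)^\top v$ for a chosen vector. A product with $J$ or $J^\top$ therefore costs one call. Lemma 3.4 of Roulet et al. (2019) obtains one product of each kind from two back-propagations, so our count and theirs agree within a factor two.

**Hankel index.** Let $\Gamma_t=(J_{t',s})_{t'\ge t,\ s\le t}$. This matrix maps the controls applied before time $t$ to the outputs from time $t$ on. It factors through the state at time $t$, so its rank is at most $d$.

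**Definition 1.1.** *The* Hankel singular values *and the* Hankel index *of (1) are*

$$\sigma_i=\max_{1\le t\le\tau}\sigma_i(\Gamma_t),\qquad r=\min\{k\ge1:\ \sigma_{k+1}\le k\}.$$

Throughout, $\varepsilon,\delta\in(0,1/2]$, $n=\tau(d+p)$ and $\Lambda=\log(n/\delta)$.

**Theorem 1.2.**

*(i) There is a randomized algorithm that is given no bound on $r$ or $\|J\|$ and almost surely returns an $\varepsilon$-step. With probability at least $1-\delta$, its number of calls is*

$$O\big(r\Lambda^9+r\Lambda\log(1/\varepsilon)\big).$$

*(ii) There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $a_1\ge a_2\ge\dots\ge0$ satisfy $a_{d+1}=0$, let $r=\min\{k\ge1:a_{k+1}\le k\}$, and let $\tau\ge2\lceil r/p\rceil$. Suppose an algorithm returns an $\varepsilon_0$-step with probability at least $1/2$ on every problem with $\sigma_i\le a_i$ for all $i$. Then it makes at least $cr-1$ calls in the worst case, even for linear dynamics and quadratic costs.*

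Part (i) is proved in Sections 2 and 3, and part (ii) in Section 4.

## 2 Gauss-Newton steps from a model

### 2.1 Exact models

We first show that the count of Roulet et al. (2019) for a final quadratic cost is attainable for all costs.

**Proposition 2.1.** *With probability one, $d$ random calls of each kind determine $\nabla\tilde x(\bar u)$. Hence $2d$ calls determine the exact minimizer of (1).*

*Proof.* Let $U=(U_0;\dots;U_{\tau-1})$ and $Z=(Z_1;\dots;Z_\tau)$ be independent standard Gaussian matrices with $d$ columns. The calls return the matrices $X_t$ and $B_{t-1}^\top W_t$ for $1\le t\le\tau$, where

$$X_0=0,\quad X_{t+1}=A_tX_t+B_tU_t,\qquad W_\tau=Z_\tau,\quad W_t=Z_t+A_t^\top W_{t+1}.$$

Let $\mathcal X_t\subset\mathbb R^d$ be the subspace reachable at time $t$ by the linearized system. It contains the range of $B_{t-1}$ and the set $A_{t-1}\mathcal X_{t-1}$. Almost surely, $X_t$ has range $\mathcal X_t$, so this subspace is known. Almost surely $W_t$ is invertible, because $Z_t$ is independent of $W_{t+1}$.

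Suppose the restriction of $W_t^\top$ to $\mathcal X_t$ is known, as it is for $t=\tau$. It is injective, so the observed $W_t^\top B_{t-1}$ determines $B_{t-1}$. Then $A_{t-1}X_{t-1}=X_t-B_{t-1}U_{t-1}$ determines $A_{t-1}$ on $\mathcal X_{t-1}$. This in turn determines $W_{t-1}^\top=Z_{t-1}^\top+W_t^\top A_{t-1}$ on $\mathcal X_{t-1}$.

By backward induction we recover every $B_t$ and every restriction $A_t|_{\mathcal X_t}$. These determine all linearized trajectories. ∎

### 2.2 Approximate models

An approximate model is also sufficient, at a price nearly linear in its error. The method is the splitting of Tseng (2000), with the model treated implicitly and its error explicitly.

**Proposition 2.2.** *Let $\tilde J$ be a known matrix and $\beta\ge1$. There is an iteration, using four calls per step, that produces points $v_j$, their values $F(v_j)$, and numbers $e_j\ge F(v_j)-F^*$. If $\|J-\tilde J\|\le\beta$, then*

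$$e_j\le16\beta^2\Big(1-\frac1{4\beta}\Big)^j\,(F(0)-F^*).$$

*Proof.* The function $\mathcal L(v,y)=g(v)+\frac12\|v\|^2+y^\top Jv-h^*(y)$ is $1$-strongly convex in $v$ and $1$-strongly concave in $y$. Its saddle operator

$$T(v,y)=\big(v+\partial g(v)+J^\top y,\ \ \partial h^*(y)-Jv\big)$$

is maximal and $1$-strongly monotone. Its zero is $z^*=(v^*,y^*)$, where $y^*=\nabla h(Jv^*)$.

Define $\tilde T$ in the same way from $\tilde J$, and set $E(v,y)=((J-\tilde J)^\top y,\,-(J-\tilde J)v)$, so that $T=\tilde T+E$. The resolvent of $\tilde T$ needs no call, and a product with $E$ needs two. With $\eta=1/(2\beta)$ and $z_0=(0,\nabla h(0))$, iterate

$$\bar z_j=(v_j,y_j)=(I+\eta\tilde T)^{-1}(z_j-\eta Ez_j),\qquad z_{j+1}=\bar z_j-\eta(E\bar z_j-Ez_j).$$

The product $E\bar z_j$ gives $Jv_j$, and hence $F(v_j)$.

By construction, $w_j=(z_j-z_{j+1})/\eta$ belongs to $T(\bar z_j)$. Write $w_j=(w',w'')$. Strong concavity and strong convexity give

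$$F(v_j)=\max_y\mathcal L(v_j,y)\le\mathcal L(\bar z_j)+\tfrac12\|w''\|^2,\qquad F^*\ge\min_v\mathcal L(v,y_j)\ge\mathcal L(\bar z_j)-\tfrac12\|w'\|^2.$$

Thus $e_j=\frac12\|w_j\|^2$ bounds $F(v_j)-F^*$, whatever $\tilde J$ is.

Now assume $\|J-\tilde J\|\le\beta$, so that $\|z_{j+1}-\bar z_j\|\le\frac12\|z_j-\bar z_j\|$. Then

$$\begin{aligned}\|z_{j+1}-z^*\|^2-\|z_j-z^*\|^2&=\|z_{j+1}-\bar z_j\|^2-\|z_j-\bar z_j\|^2-2\eta\, w_j^\top(\bar z_j-z^*)\\&\le-\tfrac34\|z_j-\bar z_j\|^2-2\eta\|\bar z_j-z^*\|^2\ \le\ -\tfrac\eta2\|z_j-z^*\|^2.\end{aligned}$$

In particular $\|w_j\|\le4\beta\|z_j-z^*\|$. It remains to bound the initial distance. Smoothness of $h$ and optimality of $v^*$ give

$$h(0)\ge h(Jv^*)-y^{*\top}Jv^*+\tfrac12\|\nabla h(0)-y^*\|^2,\qquad g(0)\ge g(v^*)+y^{*\top}Jv^*+\|v^*\|^2.$$

Their sum yields $\|z_0-z^*\|^2\le2(F(0)-F^*)$. ∎

**Stopping rule.** If

$$e_j\le\varepsilon\,(F(0)-F(v_j)), \tag{2}$$

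then $v_j$ is an $\varepsilon$-step. Condition (2) holds as soon as $e_j\le\frac\varepsilon2(F(0)-F^*)$. When $\|J-\tilde J\|\le\beta$, this takes $O(\beta\log(\beta/\varepsilon))$ calls.

## 3 Reduced models from the automatic-differentiation oracle

**Dyadic blocks.** Pad $J$ with zeros so that $\tau=2^\ell$, which at most doubles $n$. We partition the lower triangle into *dyadic blocks*. Those of level $0$ are the $J_{t,t}$. For $1\le j\le\ell$, each dyadic time interval of length $2^j$ gives one block of level $j$, whose rows are the second half of the interval and whose columns are the first half.

Blocks of one level have disjoint row sets and disjoint column sets. For a block lower triangular matrix $R$, let $\|R\|_{\rm b}$ be the largest operator norm of its dyadic blocks. Summing over levels gives

$$\|R\|\le(\ell+1)\|R\|_{\rm b}. \tag{3}$$

Every dyadic block of $J$ is a submatrix of some $\Gamma_t$, so its $(k+1)$-th singular value is at most $\sigma_{k+1}$. Let $\mathcal H_k$ be the set of block lower triangular matrices whose dyadic blocks have rank at most $k$.

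**Theorem 3.1.** *Given $1\le k\le d$ and $\alpha>0$, a randomized algorithm makes $O(k\Lambda^9)$ calls and returns $\tilde J\in\mathcal H_k$. If $\sigma_{k+1}\le\alpha$, then with probability at least $1-\delta$,*

$$\|J-\tilde J\|_{\rm b}\le400\,\alpha,\qquad\text{and hence}\qquad\|J-\tilde J\|\le400(\ell+1)\,\alpha.$$

For comparison, every system with $k$ states has Hankel matrices of rank at most $k$. Its distance to $J$ is therefore at least $\sigma_{k+1}$.

The algorithm has two phases. The first reaches an error that is large but independent of $\|J\|$. The second halves the error repeatedly. Below, "with high probability" means with failure probability at most $(\delta/n)^{C}$, for an absolute constant $C$ as large as needed. The number of events involved is polynomial in $n/\delta$, so one union bound covers them all.

### 3.1 A coarse model

This phase is the peeling method of Lin et al. (2011), with a crude error bound.

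**Lemma 3.2.** *If $\sigma_{k+1}\le\alpha$, then $2k(\ell+1)$ calls give, with high probability, a matrix $\tilde J\in\mathcal H_k$ with $\|J-\tilde J\|\le\alpha\,(n/\delta)^{O(\ell+1)}$.*

*Proof.* We treat the levels $j=\ell,\dots,0$ in turn. Let $e$ be the sum of the operator-norm errors made at levels above $j$, and subtract the approximations of those levels from $J$. Keep only the rows and columns of the level-$j$ blocks. Lower levels do not meet this submatrix. We can therefore multiply by $\operatorname{diag}(J_i)+E$ and by its transpose, where the $J_i$ are the level-$j$ blocks and $\|E\|\le e$.

Multiply by a standard Gaussian matrix $\Omega=(\Omega_1;\Omega_2;\dots)$ with $k$ columns. Let $J_i'$ be a best approximation of $J_i$ of rank at most $k$. The $i$-th part of the answer is

$$Y_i=J_i'\Omega_i+N_i,\qquad\|N_i\|\le(\alpha+e)\|\Omega\|.$$

Let $Q_i$ be an orthonormal basis of the range of $Y_i$, padded with zeros to $k$ columns. Let $V_i$ be an orthonormal basis of the row space of $J_i'$. Almost surely $J_i'=J_i'\Omega_i(V_i^\top\Omega_i)^+V_i^\top$. Since $(I-Q_iQ_i^\top)Y_i=0$, we get

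$$\|(I-Q_iQ_i^\top)J_i\|\le\alpha+(\alpha+e)\|\Omega\|\,\|(V_i^\top\Omega_i)^+\|.$$

By (A1), the last two factors are at most $(n/\delta)^{O(1)}$ with high probability.

Next multiply the transpose by $(Q_1;Q_2;\dots)$, which has norm at most $\sqrt\tau$. This gives each $Q_i^\top J_i$ with error at most $\sqrt\tau\,e$. Let $\tilde J_i$ be $Q_i$ times this estimate. Each level thus multiplies $\alpha+e$ by at most $(n/\delta)^{O(1)}$, and initially $e=0$. ∎

### 3.2 Halving the error

A random sketch of a block is polluted by its many small singular values and by the other blocks. We weaken the other blocks by averaging over random signs, and remove the small singular values with a polynomial. The pollution that remains has small total trace. It can then spoil at most half of the blocks, and we repeat the procedure on those.

**Lemma 3.3.** *There is a polynomial $\varphi$ of degree $O(\log n)$ such that $|\varphi(x)^2-x_+|\le1/50$ on $[-2,2]$, and $\varphi(x)^2\le1/n$ for $|x|\le1/200$.*

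*Proof.* By the Weierstrass theorem, fix a polynomial $\psi$ with $|\psi(x)^2-x_+|\le1/200$ on $[-2,2]$. Also fix a polynomial $\theta:[-2,2]\to[0,1]$ with $\theta\le1/4$ for $|x|\le1/200$ and $\theta\ge3/4$ for $|x|\ge1/100$. For $q=\lceil8\log(400n)\rceil$, set

$$\varphi(x)=\psi(x)\,\mathbb P\big(\mathrm{Binomial}(q,\theta(x))\ge q/2\big).$$

By Hoeffding's inequality, the second factor is at most $1/(400n)$ for $|x|\le1/200$, and at least $1-1/400$ for $|x|\ge1/100$. For $|x|\le1/100$, both $\varphi(x)^2$ and $x_+$ lie in $[0,3/200]$. Both claims follow. ∎

**Lemma 3.4.** *Let $\tilde J\in\mathcal H_k$ and $\rho>0$ be known, with $\|J-\tilde J\|_{\rm b}\le\rho$ and $\sigma_{k+1}\le\rho/400$. Then $O(k\Lambda^7)$ calls give, with high probability, a matrix $\tilde J'\in\mathcal H_k$ with $\|J-\tilde J'\|_{\rm b}\le\rho/2$.*

*Proof.* Let $R=(J-\tilde J)/\rho$. Each dyadic block $R_i$ has norm at most $1$ and lies within $1/400$ of a matrix of rank at most $2k$. By (3), $\|R\|\le\ell+1$.

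It suffices to find estimates with $\|\hat R_i-R_i\|\le1/8$. Indeed, $\tilde J_i+\rho\hat R_i$ is then within $\rho/8$ of $J_i$. Its best rank-$k$ approximation is within $\sigma_{k+1}+\rho/4\le\rho/2$ of $J_i$.

Fix a level and a nonempty set $\mathcal I$ of its blocks. We describe one round, which produces such estimates for an identified subset containing at least half of $\mathcal I$.

*Step 1: averaging over signs.* Let $M$ be the principal submatrix of $\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}$ on the row and column coordinates of the blocks in $\mathcal I$. Group these coordinates by block. The block diagonal part of $M$ is

$$D=\operatorname{diag}(D_i)_{i\in\mathcal I},\qquad D_i=\begin{pmatrix}0&R_i\\R_i^\top&0\end{pmatrix}.$$

Let $S$ multiply each group by an independent uniform sign, so that $\mathbb E[SMS]=D$. Let $\hat D$ be the average of $N_1=O(\Lambda^3)$ independent copies of $SMS$. Since $\|M\|\le\ell+1$, inequality (A2) gives, with high probability,

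$$\|\hat D-D\|\le10^{-4}.$$

The signs are now kept fixed. A product with $\hat D$ costs $2N_1$ calls.

*Step 2: filtering.* Let $\Sigma=\varphi(\hat D)^2$. We have $\|\hat D^2-D^2\|\le3\cdot10^{-4}$. Using $D_+=\frac12(D+(D^2)^{1/2})$ and (A3), we get $\|\hat D_+-D_+\|\le1/50$. With Lemma 3.3, the diagonal blocks $\Sigma_i$ of $\Sigma$ therefore satisfy

$$\|\Sigma_i-(D_i)_+\|\le2/50,\qquad\|\Sigma_i\|\le\|\Sigma\|\le3. \tag{4}$$

The matrix $\hat D$ is within $1/400+10^{-4}\le1/200$ of a matrix of rank at most $4k|\mathcal I|$. Hence at most $4k|\mathcal I|$ of its eigenvalues lie outside $[-1/200,1/200]$. Its order is at most $n$, so

$$\sum_{i\in\mathcal I}\operatorname{Tr}\Sigma_i\le12k|\mathcal I|+1\le13k|\mathcal I|. \tag{5}$$

*Step 3: sampling.* Compute $y=\varphi(\hat D)\omega$ for $N_2=O(k+\Lambda)$ independent standard Gaussian vectors $\omega$. The $i$-th group of $y$ has law $\mathcal N(0,\Sigma_i)$. Let $\hat\Sigma_i$ be its empirical second moment, and *accept* block $i$ if $\operatorname{Tr}\hat\Sigma_i\le40k$.

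By (A4), with high probability $\frac12\operatorname{Tr}\Sigma_i\le\operatorname{Tr}\hat\Sigma_i\le\frac32\operatorname{Tr}\Sigma_i$ for all $i$. By (5), at least half of the blocks have $\operatorname{Tr}\Sigma_i\le26k$, and these are accepted. Conversely, every accepted block has $\operatorname{Tr}\Sigma_i\le80k$.

The set of blocks with $\operatorname{Tr}\Sigma_i\le80k$ does not depend on the vectors $\omega$. By (A5), with high probability $\|\hat\Sigma_i-\Sigma_i\|\le1/50$ for all of them.

Since $D_i^2$ is block diagonal, the upper right block of $(D_i)_+$ is $R_i/2$. For an accepted block, let $\hat R_i$ be twice the upper right block of $\hat\Sigma_i$. By (4), $\|\hat R_i-R_i\|\le6/50\le1/8$.

*Step 4: repetition.* Start with all blocks of the level, and remove the accepted blocks from $\mathcal I$ after each round. Each round uses fresh randomness. After $\ell+1$ rounds no block remains. A round costs $O(N_1N_2\log n)=O(k\Lambda^5)$ calls, and there are at most $(\ell+1)^2$ rounds over all levels. ∎

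*Proof of Theorem 3.1.* Start from Lemma 3.2, with $\rho$ equal to its error bound. While $\rho>400\alpha$, apply Lemma 3.4 and halve $\rho$. This takes $O(\Lambda^2)$ applications. The schedule is fixed in advance, and a block that is never accepted is left unchanged. The bound on the number of calls therefore holds in all cases. ∎

*Proof of Theorem 1.2(i).* For $k=1,2,4,\dots$, run Theorem 3.1 with $\alpha=k$. Then run Proposition 2.2 with $\beta=400(\ell+1)k$ for $O(\beta\log(\beta/\varepsilon))$ steps, and stop if (2) holds. Once $k\ge d$, use Proposition 2.1 instead.

A point that passes (2) is an $\varepsilon$-step, whether or not the model is accurate. The first $k\ge r$ in the sequence satisfies $k<2r$ and $\sigma_{k+1}\le\sigma_{r+1}\le k$. The algorithm stops by this stage with probability at least $1-\delta$. Summing the geometrically increasing costs gives the bound. ∎

## 4 Lower complexity bound

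**Gaussian matrices.** We use matrices over the quaternions $\mathbb H\cong\mathbb R^4$. The reason is that a standard Gaussian $\zeta\in\mathbb H$ has $\mathbb E|\zeta|^{-2}=1/2$, whereas this moment is infinite over $\mathbb R$ and $\mathbb C$.

Let $G\in\mathbb H^{m\times m}$ have independent standard Gaussian entries, and let $X=G^{-1}$. The matrix $G$ acts on $\mathbb H^m\cong\mathbb R^{4m}$ as a real matrix whose transpose is the conjugate transpose $G^*$. Spans and orthogonal complements are taken over $\mathbb H$, with scalars on the right.

**Lemma 4.1.** *Suppose an adaptive randomized algorithm makes at most $N<m$ products with $G$ or $G^*$. Let $V$ be the span of the vectors it multiplies by $G$. There is a random variable $\Psi\ge0$ with $\mathbb E\Psi\le N/2$ such that $\|v\|^2\le\Psi\|Gv\|^2$ for all $v\in V$.*

*Proof.* Fix the random seed. At any moment, let $V$ and $U$ be the spans of the vectors multiplied so far by $G$ and by $G^*$. We may assume that each query is a unit vector orthogonal to the earlier queries of its kind. Given the answers so far, $P_{U^\perp}GP_{V^\perp}$ is a standard Gaussian map from $V^\perp$ to $U^\perp$. Set

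$$\Psi=\|X\|_F^2-\|P_{V^\perp}XP_{U^\perp}\|_F^2,$$

which is initially zero.

A new query $Gv$ increases $\Psi$ by $\|P_{U^\perp}X^*v\|^2$. Let $\nu$ be a unit normal to $G(v^\perp)$. The vector $X^*v$ is orthogonal to $G(v^\perp)$ and satisfies $(X^*v)^*Gv=1$. The increase therefore equals

$$\frac{\|P_{U^\perp}\nu\|^2}{|\nu^*Gv|^2}.$$

Condition on the earlier answers and on the restriction of $G$ to $v^\perp$. This fixes $\nu$ and $P_UGv$, and leaves $P_{U^\perp}Gv$ standard Gaussian. The increase is then either zero or of the form $|a+\zeta|^{-2}$, with $a\in\mathbb H$ fixed and $\zeta$ standard Gaussian. This way of conditioning is taken from Sankar et al. (2006). A noncentral $\chi^2$ variable stochastically dominates the central one, so the expected increase is at most $1/2$. Queries to $G^*$ are symmetric.

Finally $\|P_VX\|_F^2\le\Psi$. For $v\in V$ we have $v=P_VXGv$, which gives the claim. ∎

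**Proposition 4.2.** *There are absolute constants $K,c_1,\varepsilon_0>0$ with the following property. Let $m\ge2$, let $b\in\mathbb R^{4m}$ be a fixed unit vector, and let*

$$F(v)=\tfrac m2\|Gv\|^2-b^\top v+\tfrac12\|v\|^2 .$$

*An algorithm that finds an $\varepsilon_0$-step with probability at least $1/2$ for every $G$ with $\|G\|\le K\sqrt m$ makes at least $c_1m-1$ products in the worst case.*

*Proof.* Draw $G$ as above and let $H=I+mG^*G$. Then $v^*=H^{-1}b$ and $F(v)-F^*=\frac12\|v-v^*\|_H^2$. We claim that for a large enough constant $K\ge1$, with probability at least $0.9$,

$$\|G\|\le K\sqrt m,\qquad\|v^*\|_H^2\le K/m,\qquad\|v^*\|^2\ge1/(Km). \tag{6}$$

The first bound follows from (A1), applied to the four real components of $G$. For the second, $\|v^*\|_H^2=b^\top H^{-1}b\le\|X^*b\|^2/m$, and the computation in Lemma 4.1 gives $\mathbb E\|X^*b\|^2\le1/2$.

For the third, write $G=[g_1,G']$ and $z=(1;-(G')^+g_1)$. Then $\|Gz\|^2$ is the squared distance from $g_1$ to the range of $G'$, and has law $\chi^2_4$. The variable $\|(G')^+g_1\|^2$ has the law of $\omega^*(G'^*G')^{-1}\omega$, for an independent standard Gaussian $\omega\in\mathbb H^{m-1}$. By unitary invariance, this is distributed as $\|\omega\|^2$ divided by the squared distance from one column of $G'$ to the span of the others. Its law is thus $\chi^2_{4(m-1)}/\chi^2_8$.

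It follows that the least eigenvalue $\lambda_{\min}$ of $G^*G$ is $O(1/m)$ with probability $0.99$. Its eigenline is uniformly distributed, so the projection $b'$ of $b$ onto that line has $\|b'\|^2=\Omega(1/m)$ with probability $0.99$. Since $\|v^*\|\ge\|b'\|/(1+m\lambda_{\min})$, this proves (6).

Take $\varepsilon_0=1/(4K^2)$. Under (6), an $\varepsilon_0$-step $v$ satisfies $\|v-v^*\|_H^2\le1/(4Km)$. Hence

$$\|v\|^2\ge\frac1{4Km},\qquad m\|Gv\|^2\le\|v\|_H^2\le\frac{4K}m .$$

Suppose the algorithm makes at most $N$ products, with $N+1<m$. Append one product with its output, so that $v\in V$. With probability at least $0.45$, the variable of Lemma 4.1 then satisfies $\Psi\ge m/(16K^2)$. Therefore $(N+1)/2\ge0.45\,m/(16K^2)$. ∎

**Embedding in a control problem.** The oracle returns all intermediate states, so $G$ must act in a single time step. Let $4m\le d$, $q=\lceil4m/p\rceil$ and $\lambda=1-1/(2q)$. We use $4m$ state coordinates, split into $q$ groups of size at most $p$. The dynamics are linear, with $x_0=0$ and $\bar u=0$.

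- For $0\le t<q$, the matrix $B_t$ is $\lambda^t$ times the coordinate embedding into group $t$. For $t\ge q$, $B_t=0$.
- $A_q=\lambda G/(K\sqrt m)$, and $A_t=\lambda I$ for $t\ne q$.
- $C_t=I$ for $q<t\le2q$, and $C_t=0$ otherwise.

If $v\in\mathbb R^{4m}$ collects the control coordinates in use, the state at time $q$ is $\lambda^{q-1}v$. Thus

$$\|Jv\|^2=\frac{\gamma\|Gv\|^2}{K^2m}\sum_{j=0}^{q-1}\lambda^{2(q+j)}.$$

The sum is at least $q/16$. We can therefore choose

$$\gamma\le16K^2m^2/q \tag{7}$$

so that $\|Jv\|^2=m\|Gv\|^2$. Take $h_t=\frac12\|\cdot\|^2$ and $g(v)=-b^\top v$. Then (1) is the function of Proposition 4.2, plus half the squared norm of the unused controls. Each call, and each evaluation of a trajectory, is simulated by one product with $G$ or $G^*$. So this family requires $c_1m-1$ calls whenever $\tau\ge2q$.

*Proof of Theorem 1.2(ii).* For small enough $c$, the claim is void when $r$ is below an absolute constant. Otherwise, minimality of $r$ gives $a_r>r-1$. Choose the largest $m$ with $4m\le r$ and $Km\le r-1$. In the family above, $J$ has rank at most $4m$ and norm at most $Km$, and so does each $\Gamma_t$. Hence $\sigma_i\le a_i$ for all $i$, while $c_1m-1\ge cr-1$. ∎

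## 5 Complexity of iterative linearized control

### 5.1 One step for classes of dynamics

**Stable and partly unstable dynamics.** We bound the index when all but $k$ directions contract. Nothing is assumed about the growth of those $k$ directions.

**Proposition 5.1.** *Let $P_t$ be projections with $A_tP_t=P_{t+1}A_t$ and $\operatorname{rank}(I-P_t)\le k$. Suppose that, for some $\lambda\in[0,1)$ and $\kappa\ge1$,*

$$\|\sqrt\gamma\,C_tA_{t-1}\cdots A_sP_sB_{s-1}\|\le\sqrt\kappa\,(1-\lambda)\lambda^{t-s}\qquad\text{for all } s\le t.$$

*Then $r\le k+\lceil\min\{(p\kappa)^{1/3},\kappa^{1/2}\}\rceil$.*

*Proof.* Let $J'$ be the matrix with the displayed blocks. Summing over block diagonals gives $\|J'\|\le\sqrt\kappa$. Each block has $p$ columns, so each Hankel matrix of $J'$ has squared Frobenius norm at most

$$p\kappa(1-\lambda)^2\sum_{i,i'\ge0}\lambda^{2(i+i')}\le p\kappa.$$

The Hankel matrix of $J-J'$ at time $t$ factors through $I-P_t$. Hence $\sigma_{k+j+1}\le\min\{\sqrt\kappa,\sqrt{p\kappa/j}\}$ for every $j\ge1$. This is at most $j$ for $j=\lceil\min\{(p\kappa)^{1/3},\kappa^{1/2}\}\rceil$. ∎

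Let $\mathcal P(d,p,\kappa)$ be the class of problems for which there are $\lambda<1$, $\ell_u$ and $L_h$ with

$$\|A_t\|\le\lambda,\qquad\|B_t\|\le\ell_u,\qquad\|C_t\|^2\le L_h,\qquad\frac{\gamma L_h\ell_u^2}{(1-\lambda)^2}\le\kappa .$$

On this class, the smooth part of (1) has condition number at most $1+\kappa$.

**Corollary 5.2.** *Let $\kappa\ge1$, $\bar r=\min\{d,(p\kappa)^{1/3},\kappa^{1/2}\}$ and $\tau\ge2\lceil\bar r/p\rceil$. The worst-case number of calls needed for an $\varepsilon_0$-step on $\mathcal P(d,p,\kappa)$, with success probability $1/2$, lies between $c\bar r-1$ and $O(\bar r\log^9n)$, for an absolute constant $c>0$.*

*Proof.* The upper bound follows from Theorem 1.2(i), Proposition 5.1 with $k=0$, and $r\le d$. The family of Section 4 has $\ell_u=L_h=1$ and $1-\lambda=1/(2q)$. By (7),

$$\frac{\gamma}{(1-\lambda)^2}\le64K^2m^2q\le64K^2\Big(\frac{4m^3}p+m^2\Big).$$

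This is at most $\kappa$ when $m$ is a small enough constant multiple of $\bar r$. ∎

Conjugate gradient and fast gradient methods do not attain this bound. Already for $d=p=1$ and $A_t=0$, the matrix $J$ is an arbitrary diagonal matrix of norm at most $\sqrt\kappa$. These methods then need order $\min\{\tau,\sqrt\kappa\}$ iterations in the worst case (Nemirovski & Yudin, 1983).

**Diffusions.** The next case includes the implicit Euler scheme for the heat equation, on any mesh and with any observed region. The singular value decay behind it is known (Beckermann & Townsend, 2017), and we include a short argument.

**Corollary 5.3.** *Suppose $A_t=A$ is symmetric with spectrum in $[0,1]$, and $B_t=B$. Let $\kappa_0=\gamma\|B\|^2\max_t\|C_t\|^2$. Then $r=O\big(p\log(2\tau)\log(2+\tau\kappa_0)\big)$.*

*Proof.* Write $\Gamma_t=O_t\,[A^{t-1}B,\dots,AB,B]$, where $\|O_t\|\le\sqrt{\gamma\tau}\max_s\|C_s\|$. For $\mu\in(0,1]$, the function $z\mapsto\mu^z$ is bounded by $1$ on the disc with center and radius $3\cdot2^{i-1}$. By Cauchy's estimates, its Taylor polynomial with $\nu$ terms at that center has error at most $2\cdot3^{-\nu}$ on $[2^i,2^{i+1}]$. For $\mu=0$ we use the zero polynomial.

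Apply this to the eigenvalues of $A$. For $2^i\le j<2^{i+1}$, each $A^jB$ is within $2\cdot3^{-\nu}\|B\|$ of a linear combination of the same $\nu$ matrices with $p$ columns. So $\Gamma_t$ is within $2\cdot3^{-\nu}\tau\sqrt{\kappa_0}$ of a matrix of rank at most $p(1+\nu\lceil\log_2\tau\rceil)$. Choose $\nu$ so that this error is at most $1$. ∎

| Dynamics | Calls per step | Worst-case lower bound |
|---|---|---|
| Hankel index $r$ | $\tilde O(r)$ | $\Omega(r)$ |
| Arbitrary, exact step | $2d$ | $\Omega(d)$ |
| Contractive | $\tilde O(\min\{d,(p\kappa)^{1/3},\kappa^{1/2}\})$ | $\Omega(\min\{d,(p\kappa)^{1/3},\kappa^{1/2}\})$ |
| $k$ non-contracting directions | $\tilde O(k+(p\kappa)^{1/3})$ | |
| Diffusion | $\tilde O(p)$ | |

*Table 1: Oracle cost of a regularized Gauss-Newton step with running costs. The lower bounds assume the horizon condition of Theorem 1.2(ii).*

### 5.2 Total complexity

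A model can be reused over several iterations, as in the lazy Hessian updates of Doikov et al. (2023). We measure stationarity by $\mathcal G(\bar u)=\|v^*\|/\sqrt\gamma$, which is the length of the exact step divided by $\gamma$ (Drusvyatskiy & Paquette, 2019).

**Corollary 5.4.** *Assume that $\nabla\tilde x$ is $L_x$-Lipschitz, that $\|C_t\|^2\le L_h$, and that $\Delta=f(\bar u_0)-\inf f$ is finite. Assume also that the steps satisfy the sufficient decrease condition $f(\bar u+\sqrt\gamma\,v)\le F(v)$. Then regularized ILQR can be implemented so that, almost surely, some iterate has $\mathcal G\le\varepsilon$ within*

$$O\Big(\frac{\Delta}{\gamma\varepsilon^2}+d+\frac{d\sqrt{\gamma L_h}\,L_x\Delta}{\varepsilon}\Big)\quad\text{calls.}$$

*Proof.* The matrix $J$ is a $\chi$-Lipschitz function of $\bar u$, where $\chi=\sqrt{\gamma L_h}\,L_x$. Build an exact model by Proposition 2.1. Rebuild it whenever the iterate is farther than $1/\chi$ from the point where it was last built. The model error is then always at most $1$, so Proposition 2.2 gives a $\frac12$-step in $O(1)$ calls.

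Let $\Delta_j=F(0)-F^*$ at iteration $j$. Sufficient decrease gives $\sum_j\Delta_j\le2\Delta$. Strong convexity gives $\|v^*\|^2\le2\Delta_j$ and $\|v-v^*\|^2\le\Delta_j$. Hence one of the first $N=\lceil4\Delta/(\gamma\varepsilon^2)\rceil$ iterates has $\mathcal G\le\varepsilon$. The path joining these iterates has length at most

$$\sum_{j<N-1}3\sqrt{\gamma\Delta_j}\le3\sqrt{2\gamma(N-1)\Delta}\le9\Delta/\varepsilon.$$

At most $1+9\chi\Delta/\varepsilon$ models are therefore built, at $2d$ calls each. ∎

For quadratic costs, $\mathcal G$ bounds $\|\nabla f\|$ as in the proof of Prop. 4.1 of Roulet et al. (2019). In their total complexity bound, the term in $\varepsilon^{-2}$ is multiplied by $2d+1$. Corollary 5.4 shows that, as $\varepsilon\to0$, a Gauss-Newton step costs a constant number of calls on average, as a gradient step does.

## A Notations and standard inequalities

**Notations.** Semicolons stack vectors or matrices vertically, and $\nabla\tilde x$ is the transposed Jacobian. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|v\|_H^2=v^\top Hv$. We write $M^+$ for the pseudo-inverse, $M_+$ for the positive part of a symmetric matrix, and $h^*$ for the convex conjugate. In Section 4, $P_V$ is the orthogonal projection onto $V$. The symbol $\tilde O$ hides factors polylogarithmic in $n$, $1/\delta$ and $1/\varepsilon$, and also in $\kappa_0$ for diffusions.

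**Inequalities.**

**(A1)** A real standard Gaussian $a\times b$ matrix $\Omega$ has $\mathbb E\|\Omega\|\le\sqrt a+\sqrt b$. If $a\le b$, then $\mathbb P(\|\Omega^+\|\ge x)\le2.35\sqrt a/x$. The second bound follows from the square case (Sankar et al., 2006) by discarding columns.

**(A2)** If $Y_1,\dots,Y_N$ are independent centered symmetric matrices of order at most $n$ with $\|Y_j\|\le b$, then $\mathbb P(\|\frac1N\sum_jY_j\|\ge x)\le2n\exp(-Nx^2/(8b^2))$ (Tropp, 2012).

**(A3)** For positive semidefinite $M$ and $M'$, we have $\|M^{1/2}-M'^{1/2}\|\le\|M-M'\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1).

In the last two inequalities, $\hat\Sigma$ is the empirical second moment of $N$ independent $\mathcal N(0,\Sigma)$ vectors.

**(A4)** $\mathbb P(|\operatorname{Tr}\hat\Sigma-\operatorname{Tr}\Sigma|>\frac12\operatorname{Tr}\Sigma)\le2e^{-N/32}$ (Roosta-Khorasani & Ascher, 2015).

**(A5)** Let $x\ge1$ and $\xi=(\operatorname{Tr}\Sigma+x\|\Sigma\|)/N$. With probability at least $1-e^{-x}$, we have $\|\hat\Sigma-\Sigma\|\le C(\sqrt{\|\Sigma\|\,\xi}+\xi)$, where $C$ is an absolute constant (Koltchinskii & Lounici, 2017).
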